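# Entropy and Discrepancy Bounds for the Sparsity of $l^q$ Regularization with $0<q<1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grasmair showed that, for locally Lipschitz operators, local minimizers of a Tikhonov functional with $l^q$ penalty, $0<q<1$, have finitely many non-zero coefficients. We ask how many. Suppose that the operator is Lipschitz with respect to a seminorm $\|A\cdot\|$ with $A$ linear, that the residual has exponent $p\ge1$, and that the value of the functional is at most the regularization parameter $\alpha$. Then the support size of a global minimizer is at most 32 times the metric entropy of the image of the $l^q$ ball under $A$, at a scale proportional to $\alpha^{1/p}$.

For every linear operator with polynomially decaying columns, this bound is attained up to a logarithm and a constant change of scale, and generic solutions attain its exponent. If columns may be deleted, a vector balancing property characterizes exactly which power bounds hold for a linear operator. It follows that the order implicit in Grasmair's proof can be improved for global minimizers, uniformly over linear contractions into an infinite-dimensional space, if and only if that space has non-trivial type. For linear contractions into $L^s$, $1<s<\infty$, we also find the worst-case order for local minimizers. It equals the global one only if $p\ge2$ and $s\ge2$.

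MSC: 65J20; 41A46, 46B07, 90C26.

## 1 Introduction and Statement of the Results

Let $F\colon U\to V$ map between Banach spaces, let $(\phi_i)_{i\in\mathbb N}\subset U$ be bounded, and put $Lu:=\sum_iu_i\phi_i$ and $G:=F\circ L$. To solve $G(u)=v$ approximately with few of the $\phi_i$, one can minimize

$$\mathcal T_{\alpha,v}(u):=\|G(u)-v\|^p+\alpha\mathcal R(u),\qquad \mathcal R(u):=\sum_{i\in\mathbb N}|u_i|^q,$$

over $l^1$. Grasmair [5] established the regularizing properties of this method for $0<q<1$. He also proved that the number $\#u$ of non-zero entries of a local minimizer is finite if $G$ is locally Lipschitz [5, Thm. 4]. Similar statements for other penalties appear in [6, 8]. This paper studies how far that theorem can be made quantitative as $\alpha\to0$.

Write $\varepsilon:=\alpha^{1/p}$ and consider minimizers with

$$\mathcal T_{\alpha,v}(u)\le\alpha. \tag{1}$$

They have residual at most $\varepsilon$ and belong to $\mathcal B:=\{u:\mathcal R(u)\le1\}$. Condition (1) is only a normalization (see Remark 1). For $1\le t\le2$ define

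$$\Phi_t(\varepsilon):=\varepsilon^{-1/(1/q-1/t)}.$$

If $G$ is 1-Lipschitz, keeping track of the constants in Grasmair's proof gives $\#u\le C\Phi_1(\varepsilon)$. For linear least squares problems, the lower bound of Chen, Xu and Ye [3] for non-zero entries gives $\#u\le C\Phi_2(\varepsilon)$, as shown by Chen, Ge, Wang and Ye [2, Thm. 1]. Lu [9] extended the entrywise bounds to smooth losses. Apart from the bound by the rank of $G$ [3], the estimates known to us for general operators all examine one coefficient at a time. They therefore do not use the near dependence among the columns that is typical of ill-posed problems.

Approximation theory does use the joint geometry of the columns. Sparse approximants have been constructed by means of Rademacher type [7, 11] and by vector balancing [4, 12]. These results concern specially constructed approximants, and they say nothing about the support of a Tikhonov minimizer. We show that global minimizers obey bounds of this kind automatically, and we prove corresponding lower bounds.

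We work in the following setting:

- The spaces $V$ and $X$ are real Banach spaces, and $0<q<1\le p$.
- There is a bounded linear operator $A\colon l^1\to X$ with
$$\|G(u)-G(w)\|\le\|A(u-w)\|\qquad\text{for all }u,w\in l^1. \tag{2}$$

For linear $G$ one can take $A=G$. If $F$ is Lipschitz, one can take a multiple of $L$. If $G$ is merely Lipschitz on $l^1$, one takes a multiple of the identity. We call the images $Ae_i$ of the unit vectors the columns of $A$.

All linear operators in our lower bounds have columns tending to zero. They map bounded, coordinatewise convergent sequences to convergent ones. Hence they satisfy the closedness hypothesis of [5], and global minimizers exist by the direct method.

**Remark 1.** If $\|v-G(u^\dagger)\|\le\delta$, every global minimizer satisfies $\mathcal T_{\alpha,v}(u)\le M\alpha$ for any positive $M\ge\mathcal R(u^\dagger)+\delta^p/\alpha$. Replace $u$, $v$, $G$, $\alpha$ by $M^{-1/q}u$, $M^{-1/q}v$, $M^{-1/q}G(M^{1/q}\,\cdot)$, $M^{1-p/q}\alpha$. This preserves (2) and minimality, and it gives (1). Our upper bounds therefore apply to noisy data, with $M^{1/p-1/q}\varepsilon$ in place of $\varepsilon$. ∎

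Let $H(\varepsilon)\in[0,\infty]$ be the natural logarithm of the least number of closed balls of radius $\varepsilon$ in $X$ that cover $A\mathcal B$.

**Theorem 2 (Entropy).** *There is $c=c(p,q)>0$ for which the following statements hold.*

1. *Every global minimizer of $\mathcal T_{\alpha,v}$ that satisfies (1) has*
$$\#u\le32\,H(c\varepsilon).$$

2. *Let $G=A$, and let $\|Ae_i\|\le Ki^{-\kappa}$ for some $K,\kappa>0$. For every $\varepsilon\le1/2$ there is $u^\dagger\in\mathcal B$ such that all $u\in\mathcal B$ with $\|A(u-u^\dagger)\|\le\varepsilon$ satisfy*
$$\#u\ge\frac{H(2\varepsilon)}{C_0\log(1/\varepsilon)},\qquad C_0=C_0(K,\kappa).$$
*This includes all global minimizers for the data $v=Au^\dagger$.*

3. *For $G$ as in Item 2, the following holds for all $u^\dagger$ outside a meagre subset of $l^q$. If $\|v_\alpha-Au^\dagger\|^p\le\alpha$ and $u_\alpha$ is a global minimizer of $\mathcal T_{\alpha,v_\alpha}$ for each $\alpha>0$, then*
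$$\limsup_{\alpha\to0}\frac{\log(1+\#u_\alpha)}{\log(1/\varepsilon)}=\limsup_{\varepsilon\to0}\frac{\log(1+H(\varepsilon))}{\log(1/\varepsilon)}.$$

Item 1 needs neither injectivity of the operator nor smoothness of the norm. Item 2 follows from the standard counting argument that links entropy to sparse approximation (see [14]).

**Remark 3.** The logarithm in Item 2 cannot be omitted. If $A$ has rank one, then $H(\varepsilon)\asymp\log(1/\varepsilon)$, whereas Lemma 8 below gives $\#u\le1$ for the minimizers.

Item 1 fails for $q=1$. Take $p=2$, $\alpha<1/4$, orthonormal vectors $f_0,\dots,f_n$, and $\nu>0$. Let $Ge_i=(f_0+\nu f_i)/2$ for $i\le n$, let the other columns vanish, and let $v$ be the mean of the first $n$ columns. The minimizer satisfies (1), so it is non-zero. By strict convexity and symmetry it has $n$ non-zero entries. Yet, at any given scale, the entropy is bounded independently of $n$ once $\nu$ is small. ∎

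To obtain orders without logarithmic loss, we use a notion from discrepancy theory. A *partial colouring* of a finite set $J\subset\mathbb N$ is a vector $h$ supported in $J$ with $\|h\|_\infty\le1$ and with at least $|J|/4$ entries of modulus one. Put

$$b_n:=\sup_{|J|=n}\min\{\|Ah\|:h\text{ is a partial colouring of }J\},\qquad D(\varepsilon):=\max\{n:b_n>\varepsilon n^{1/q}\},$$

with $\max\emptyset:=0$. The function $D$ is non-increasing. Since $b_n\le n\|A\|$, it is finite and vanishes for $\varepsilon\ge\|A\|$. For $J\subset\mathbb N$ let $A_J$ be obtained from $A$ by setting the columns outside $J$ to zero.

**Theorem 4 (Discrepancy).** *Let $c$ be as in Theorem 2. There are $C,c'>0$, depending only on $q$, for which the following statements hold.*

1. *Every global minimizer of $\mathcal T_{\alpha,v}$ that satisfies (1) has*
$$\#u\le C\int_{c\varepsilon}^\infty D(x)\,\frac{dx}{x}.$$

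2. *For every $\varepsilon>0$ there are a finite set $J$ and $u^\dagger\in\mathcal B$ supported in $J$ such that all $u\in\mathcal B$ with $\|A_J(u-u^\dagger)\|\le\varepsilon$ satisfy*
$$\#u\ge c'D(\varepsilon).$$
*This includes all global minimizers for $G=A_J$ and $v=A_Ju^\dagger$.*

3. *Let $N_A(\varepsilon)$ be the largest support size of a global minimizer satisfying (1), taken over all data and all $G=A_J$ with $J\subset\mathbb N$. For every $a>0$,*
$$N_A(\varepsilon)=O(\varepsilon^{-1/a})\ \text{ as }\varepsilon\to0\qquad\Longleftrightarrow\qquad b_n=O(n^{1/q-a})\ \text{ as }n\to\infty.$$

The lower bound applies to every approximant in $\mathcal B$ with residual at most $\varepsilon$. Thus no method producing such approximants satisfies a better power bound, uniformly over the operators $A_J$, than $l^q$ regularization does.

Recall that $X$ has *type* $t\in[1,2]$ if $\mathbb E\|\sum_i\pm x_i\|\le T(\sum_i\|x_i\|^t)^{1/t}$ for some $T$ and all finite families in $X$, the signs being independent and uniform. Let $t_X$ be the supremum of these $t$.

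**Corollary 5 (Sharp Orders).** *For global minimizers satisfying (1), the following statements hold with constants independent of $\varepsilon$ and $v$.*

1. *If $X$ has type $t$ and $\|A\|\le1$, then $\#u\le C\Phi_t(\varepsilon)$, where $C$ depends only on $p$, $q$, $t$ and the type constant.*
2. *If $\dim X=\infty$ and $\varepsilon\le1/9$, there are a linear contraction $G\colon l^1\to X$ and $u^\dagger\in\mathcal B$ such that every global minimizer for $v=Gu^\dagger$ has $\#u\ge c''\Phi_{t_X}(\varepsilon)$, where $c''>0$.*
3. *If $X$ is a Hilbert space and $A$ extends to a compact operator on $l^2$ with singular values $O(n^{-\mu})$, $\mu>0$, then $\#u\le C\varepsilon^{-1/(1/q-1/2+\mu)}$. As $\varepsilon\to0$, this order is attained for $Ge_i=i^{-\mu}e_i\in l^2$ and suitable data.*

**Remark 6.** For global minimizers and linear contractions into an infinite-dimensional space $V$, the order $\Phi_1$ from Grasmair's argument can thus be improved if and only if $t_V>1$. It is optimal for the reflexive space $V=(\bigoplus_nl^1_n)_{l^2}$.

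For non-linear Lipschitz operators, $\Phi_1$ is optimal even when $V=\mathbb R$. Indeed, take $G$ and $u^\dagger$ from Item 2 with $X=l^1$. The 1-Lipschitz map $u\mapsto\|G(u-u^\dagger)\|_1$ with data $0$ defines the same functional. ∎

Grasmair's theorem also covers local minimizers. These can have far larger supports.

**Theorem 7 (Local Minimizers).** *Let $V=L^s(0,1)$ with $1<s<\infty$. The largest support size of a minimizer satisfying (1), over all data and all linear contractions $G$, has exact order $\Phi_t(\varepsilon)$ as $\varepsilon\to0$, with $t$ as follows.*

| | $1<s<2$ | $2\le s<\infty$ |
|---|---|---|
| global minimizers | $t=s$ | $t=2$ |
| local minimizers | $t=1$ | $t=\min\{p,2\}$ |

*For $s<2$, the local order is attained by operators $G=A$, depending on $\varepsilon$, with $H(c\varepsilon)=O(\log(1/\varepsilon))$.*

## 2 Proofs

### Preliminaries

We first record the quantitative form of [5, Thm. 4]. Let $u$ be a local minimizer satisfying (1), with residual $r:=\|G(u)-v\|\le\varepsilon$, and let $u_i\ne0$. Moving $u_i$ towards zero by a small amount $\lambda>0$ gives

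$$\alpha\big(|u_i|^q-(|u_i|-\lambda)^q\big)\le(r+\lambda\|A\|)^p-r^p.$$

Dividing by $\lambda$ and letting $\lambda\to0$, we find

$$\alpha q|u_i|^{q-1}\le p\,r^{p-1}\|A\|, \tag{3}$$

where $r^0:=1$. As $\mathcal R(u)\le1$, it follows that $\#u\le(p\|A\|/q)^{q/(1-q)}\Phi_1(\varepsilon)$.

The next lemma perturbs many coefficients at once, much as in the rounding step of [4, 12].

**Lemma 8.** *Let $u$ be a global minimizer satisfying (1), and let $|h_i|\le|u_i|$ for all $i$. Then*

$$\|Ah\|\ge c_0\,\varepsilon\sum_{u_i\ne0}h_i^2|u_i|^{q-2},\qquad c_0:=\frac{q(1-q)}{p\,2^p}.$$

*Proof.* Denote the sum by $S$. Since $S\le\mathcal R(u)\le1$ and $c_0\le1$, we may assume $\|Ah\|\le\varepsilon$.

The binomial coefficients $\binom q{2k}$, $k\ge1$, are negative. Hence $(1+x)^q+(1-x)^q\le2-q(1-q)x^2$ for $|x|\le1$, and so

$$\mathcal R(u+h)+\mathcal R(u-h)\le2\mathcal R(u)-q(1-q)S.$$

One of the points $u\pm h$ therefore has penalty at most $\mathcal R(u)-q(1-q)S/2$. By (2), both have residual at most $r+\|Ah\|\le2\varepsilon$. Minimality of $u$ gives

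$$\tfrac12\varepsilon^pq(1-q)S\le(r+\|Ah\|)^p-r^p\le p(2\varepsilon)^{p-1}\|Ah\|.\qquad\square$$

We also need the classical Gilbert–Varshamov bound.

**Lemma 9.** *If $|J|=n\ge1$, there is a set $\mathcal C(J)\subset\{\pm1\}^J$ with at least $e^{n/8}$ elements, any two of which differ in at least $n/4$ places.*

*Proof.* Take a maximal set with this separation property. Every sign vector differs from one of its elements in fewer than $n/4$ places. By Hoeffding's inequality, each element accounts for at most $2^ne^{-n/8}$ sign vectors. □

### Upper Bounds

Let $u$ be a global minimizer satisfying (1), and let $N:=\#u$. This number is finite by (3), and we may assume $N\ge1$. We sort the entries into dyadic levels:

$$\tau_j:=2^{-j}(2/N)^{1/q},\qquad J_j:=\{i:\tau_j<|u_i|\le2\tau_j\},\qquad n_j:=|J_j|\qquad(j\ge1).$$

Since $\mathcal R(u)\le1$, at most $N/2$ entries exceed $(2/N)^{1/q}$ in modulus. Thus

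$$\sum_{j\ge1}n_j\ge N/2. \tag{4}$$

Suppose that $h$ is supported in $J_1\cup\dots\cup J_j$, that $\|h\|_\infty\le1$, and that $|h_i|=1$ for at least $n_j/4$ indices $i\in J_j$. Lemma 8 applies to $\tau_jh$ and gives

$$\tau_j\|Ah\|\ge c_0\varepsilon\,\frac{n_j}4\,\tau_j^2(2\tau_j)^{q-2}\ge\frac{c_0}{16}\,\varepsilon\,n_j\tau_j^q.$$

With $\theta:=2^{q-1}<1$ and $c_1:=2^{-3-1/q}c_0$, this becomes

$$\|Ah\|\ge c_1\,\varepsilon\,\theta^{-j}n_jN^{1/q-1}. \tag{5}$$

We fix $\eta:=(1-\theta)/4$ and $c:=\eta c_1/2$.

*Proof (of Theorem 2, Item 1).* Call level $j$ heavy if $n_j\ge\eta\theta^jN$. The other levels contain at most $\eta N\sum_{j\ge1}\theta^j\le N/4$ indices in total. By (4), the heavy levels contain at least $N/4$ indices.

Let $\mathcal C$ consist of all vectors whose restriction to each heavy level $J_j$ belongs to $\mathcal C(J_j)$ and which vanish elsewhere. Then $|\mathcal C|\ge e^{N/32}$ and $N^{-1/q}\mathcal C\subset\mathcal B$.

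For distinct $\sigma,\sigma'\in\mathcal C$, let $j$ be the largest level on which they differ. This level is heavy, and (5) applies to $h=(\sigma-\sigma')/2$. Hence

$$\big\|A(N^{-1/q}\sigma)-A(N^{-1/q}\sigma')\big\|\ge2c_1\varepsilon\,\theta^{-j}n_j/N\ge2c_1\eta\,\varepsilon=4c\varepsilon.$$

A ball of radius $c\varepsilon$ contains at most one of these image points. Therefore $H(c\varepsilon)\ge N/32$. □

*Proof (of Theorem 4, Item 1).* If $n_j\ge1$, then (5) applies to every partial colouring of $J_j$. Since $N\ge n_j$, we get

$$b_{n_j}\ge c_1\varepsilon\theta^{-j}n_j^{1/q}>c\varepsilon\theta^{-j}n_j^{1/q}.$$

Thus $n_j\le D(c\varepsilon\theta^{-j})$ for all $j$. By (4) and the monotonicity of $D$,

$$N\le2\sum_{j\ge1}D(c\varepsilon\theta^{-j})\le\frac2{\log(1/\theta)}\int_{c\varepsilon}^\infty D(x)\,\frac{dx}x.\qquad\square$$

### Lower Bounds

If $v=G(u^\dagger)$ with $u^\dagger\in\mathcal B$, comparison with $u^\dagger$ shows that every global minimizer satisfies (1). This justifies the last sentence of Item 2 in both Theorem 2 and Theorem 4.

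*Proof (of Theorem 2, Item 2).* Put $\mathcal B_k:=\{u\in\mathcal B:\#u\le k\}$. We claim that, for $\varepsilon\le1/2$,

$$A\mathcal B_k\text{ is covered by at most }\varepsilon^{-C_0k}\text{ closed balls of radius }\varepsilon. \tag{6}$$

Let $m:=\lceil(2K/\varepsilon)^{1/\kappa}\rceil$ and $u\in\mathcal B_k$. Since $\|u\|_1\le1$, deleting the entries with index above $m$ changes $Au$ by at most $\varepsilon/2$. Rounding the other entries towards zero to multiples of $\varepsilon/(2Km)$ changes it by at most another $\varepsilon/2$. The result is a sum of $k$ vectors, possibly zero, from a fixed set of at most $m(4Km/\varepsilon+1)\le\varepsilon^{-C_0}$ multiples of unit vectors. This proves (6).

Let $k\ge0$ be the least integer such that every $u^\dagger\in\mathcal B$ admits $u\in\mathcal B_k$ with $\|A(u-u^\dagger)\|\le\varepsilon$. Truncation shows that $k\le m$. By (6), $H(2\varepsilon)\le C_0k\log(1/\varepsilon)$. If $k=0$, the assertion is trivial. Otherwise some $u^\dagger\in\mathcal B$ has no such approximant in $\mathcal B_{k-1}$, and this $u^\dagger$ has the required property. □

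*Proof (of Theorem 2, Item 3).* Denote the right-hand side by $d$. With $M:=1+\mathcal R(u^\dagger)$ we have $\mathcal T_{\alpha,v_\alpha}(u_\alpha)\le M\alpha$. By Item 1 and Remark 1, the left-hand side is at most $d$ for every $u^\dagger\in l^q$. We may therefore assume $d>0$.

For rational $\gamma\in(0,d)$ and integers $k\ge2$, let $E_{\gamma,k}$ be the set of all $w\in l^q$ with the following property: for every $\varepsilon\le1/k$ there is $u\in k\,\mathcal B_{\lfloor\varepsilon^{-\gamma}\rfloor}$ with $\|A(u-w)\|\le k\varepsilon$.

By (6), $AE_{\gamma,k}$ is covered by at most $\exp(C_0\varepsilon^{-\gamma}\log(1/\varepsilon))$ closed balls of radius $2k\varepsilon$. Since $A$ is continuous on $l^q$, the same balls cover the image of the closure of $E_{\gamma,k}$. If this closure contained a ball $w+\lambda\mathcal B$ with $\lambda>0$, we would have

$$H(2k\varepsilon/\lambda)\le C_0\varepsilon^{-\gamma}\log(1/\varepsilon)\qquad\text{for all }\varepsilon\le1/k,$$

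contrary to $\gamma<d$. So each $E_{\gamma,k}$ is nowhere dense.

Now suppose that the left-hand side is smaller than $d$ for some $u^\dagger$ and some choice of $v_\alpha$ and $u_\alpha$. Then $\#u_\alpha\le\varepsilon^{-\gamma}$ for some rational $\gamma\in(0,d)$ and all small $\varepsilon$. Moreover, $\mathcal R(u_\alpha)\le M$ and $\|A(u_\alpha-u^\dagger)\|\le(M^{1/p}+1)\varepsilon$. Hence $u^\dagger\in E_{\gamma,k}$ for large $k$. All exceptional $u^\dagger$ thus lie in a countable union of nowhere dense sets. □

The next proof adapts the pigeonhole argument by which Beck [1] and Spencer [13] construct partial colourings. Here the pigeonholes are rounded sparse approximants.

*Proof (of Theorem 4, Item 2).* Choose $\lambda=\lambda(q)>0$ such that

$$4e^{-\lambda}\sum_{z=1}^\infty e^{-z^q/64}\le\frac1{32},$$

and put $c':=1/(32\lambda)$. We may assume $n:=D(\varepsilon)\ge1$. Then there is a set $J$ with $|J|=n$ all of whose partial colourings satisfy $\|Ah\|>\varepsilon n^{1/q}$.

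Suppose that none of the vectors $u^\dagger=n^{-1/q}\sigma$, $\sigma\in\mathcal C(J)$, has the asserted property. Restricting the approximants to $J$ and rescaling, we obtain for each $\sigma$ a vector $w=w(\sigma)\in\mathbb R^J$ with

$$\#w\le c'n,\qquad\mathcal R(w)\le n,\qquad\|A(\sigma-w)\|\le\varepsilon n^{1/q}.$$

Give $\sigma$ a label with one component for each $i\in J$. This component is $0$ if $w_i=0$. Otherwise it is the triple $(\sigma_i,\operatorname{sgn}w_i,z_i)$, where $z_i:=\lceil|w_i|\rceil$.

To count the labels, assign to each the weight $\prod e^{-\lambda-z_i^q/64}$, the product running over its non-zero components. The total weight of all conceivable labels is

$$\Big(1+4e^{-\lambda}\sum_{z\ge1}e^{-z^q/64}\Big)^n\le e^{n/32}.$$

A label that actually occurs has $\sum z_i^q\le\sum(|w_i|^q+1)\le2n$. Its weight is therefore at least $e^{-\lambda c'n-n/32}=e^{-n/16}$. So at most $e^{3n/32}<e^{n/8}$ labels occur, and two distinct $\sigma,\sigma'\in\mathcal C(J)$ share a label.

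The associated vectors $w,w'$ have the same support $S$. On $S$ we have $\sigma_i=\sigma_i'$ and $|w_i-w_i'|\le1$. Put

$$h:=\tfrac12\big((\sigma-w)-(\sigma'-w')\big).$$

Then $|h_i|\le1/2$ on $S$, and $h_i=(\sigma_i-\sigma_i')/2$ outside $S$. The vectors $\sigma,\sigma'$ differ in at least $n/4$ places, all outside $S$. Thus $h$ is a partial colouring of $J$ with $\|Ah\|\le\varepsilon n^{1/q}$, a contradiction. □

### Sharp Orders

*Proof (of Theorem 4, Item 3).* If $b_n\le Kn^{1/q-a}$ for all $n$, then $D(x)\le(K/x)^{1/a}$. Item 1 then gives

$$\#u\le Ca\,\big(K/(c\varepsilon)\big)^{1/a}. \tag{7}$$

A global minimizer for $G=A_J$ is supported in $J$. The proof of Item 1 uses only vectors $h$ supported in the support of the minimizer, and for these $A_Jh=Ah$. Hence (7) holds uniformly in $J$.

Conversely, let $N_A(\varepsilon)=O(\varepsilon^{-1/a})$. Item 2 gives $D(\varepsilon)\le K'\varepsilon^{-1/a}$ for small $\varepsilon$. Since $D$ is monotone and eventually zero, this holds for all $\varepsilon>0$ after enlarging $K'$. For $0<\varepsilon<b_nn^{-1/q}$ we have $n\le D(\varepsilon)$, and thus $\varepsilon\le(K'/n)^a$. It follows that $b_nn^{-1/q}\le(K'/n)^a$. □

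*Proof (of Corollary 5).* In Item 1, random signs give $b_n\le Tn^{1/t}$, so (7) applies with $a=1/q-1/t$.

For Item 2 put $t:=t_X$. By the Maurey–Pisier theorem [10], $l^t$ is finitely representable in the infinite-dimensional space $X$. In particular, for every $n$ there are $x_1,\dots,x_n\in X$ with

$$\tfrac12\|h\|_t\le\Big\|\sum_{i\le n}h_ix_i\Big\|\le\|h\|_t\qquad\text{for all }h\in\mathbb R^n.$$

Take $n:=\lfloor\Phi_t(9\varepsilon)\rfloor\ge1$, and let $A$ have these vectors as its only non-zero columns. Then $\|A\|\le1$ and $b_n\ge n^{1/t}/8>\varepsilon n^{1/q}$. Thus $D(\varepsilon)\ge n$, and Theorem 4, Item 2 applies.

For Item 3 let $|J|=n$ and $m:=\lfloor3n/4\rfloor$. The vectors in $\mathbb R^J$ orthogonal to the first $m$ right singular vectors of $A$ form a space $E$ of dimension at least $n/4$. An extreme point $h$ of $E\cap[-1,1]^J$ has at least $\dim E$ entries of modulus one, so it is a partial colouring. Moreover, $\|Ah\|$ is at most $\sqrt n$ times the $(m+1)$-st singular value. Hence $b_n=O(n^{1/2-\mu})$, and (7) gives the upper bound.

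For the diagonal operator, the set $\{1,\dots,n\}$ shows that $b_n\ge n^{1/2-\mu}/2$. Also $\|Ah\|\ge\|A_Jh\|$ for all $h$ and $J$. The lower bound of Theorem 4, Item 2 therefore holds for $A$ itself, and it has the stated order. □

### Local Minimizers

*Proof (of Theorem 7).* The space $L^s(0,1)$ has type $\min\{s,2\}$ and no larger type. So Corollary 5 gives the first row of the table. It also gives the lower bound in the second row when $p,s\ge2$.

*Upper bounds.* For $s<2$ or $p=1$ the bound follows from (3). Let $s\ge2$ and $p>1$. For $\rho,y\in L^s$ with $r:=\|\rho\|>0$ we have

$$\frac{d^2}{d\lambda^2}\Big|_{\lambda=0}\|\rho+\lambda y\|^p=p(s-1)r^{p-s}\int|\rho|^{s-2}y^2+p(p-s)r^{p-2s}\Big(\int|\rho|^{s-2}\rho\,y\Big)^2. \tag{8}$$

By Hölder's inequality, this is at most $Cr^{p-2}\|y\|^2$.

Let $u$ be a local minimizer satisfying (1), with $u_i\ne0$. Its residual $r$ is positive by (3). Inequality (3) and the second order condition in the direction $e_i$ give

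$$\alpha|u_i|^{q-1}\le Cr^{p-1},\qquad\alpha|u_i|^{q-2}\le Cr^{p-2}.$$

If $p\ge2$, the second inequality and $r\le\varepsilon$ give $|u_i|^{2-q}\ge\varepsilon^2/C$. If $p<2$, raise the inequalities to the powers $2-p$ and $p-1$, respectively, and multiply them. Then $r$ cancels, and we obtain $|u_i|^{p-q}\ge\varepsilon^p/C$. In both cases $\mathcal R(u)\le1$ yields $\#u=O(\Phi_{\min\{p,2\}}(\varepsilon))$.

*Examples.* We shall choose $r,\tau>0$ with

$$p\,r^{p-1}=2\alpha q\,\tau^{q-1},\qquad r^p\le\alpha/2. \tag{9}$$

Put $n:=\lfloor\tau^{-q}/2\rfloor$. Given unit vectors $f_0,\dots,f_n\in V$ and $0<\nu\le1$, let $Ge_i:=(f_0+\nu f_i)/2$ for $1\le i\le n$, and let the other columns vanish. Set

$$u:=\tau(e_1+\dots+e_n),\qquad v:=Gu+rf_0.$$

Then $\|G\|\le1$ and (1) holds. Entries with index above $n$ only add to the penalty, so it suffices to check local minimality for perturbations $h\in\mathbb R^n$. With $\bar h:=\sum_ih_i$ we have

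$$\alpha\mathcal R(u+h)=\alpha\mathcal R(u)+\alpha q\tau^{q-1}\bar h-\tfrac12\alpha q(1-q)\tau^{q-2}\|h\|_2^2+o(\|h\|_2^2). \tag{10}$$

*The case $s<2$.* Take $f_0,\dots,f_n$ with disjoint supports, and let $r:=2^{-1/p}\varepsilon$. Then (9) gives $\tau^{1-q}\asymp\varepsilon$, so $n\asymp\Phi_1(\varepsilon)$. The residual term at $u+h$ is

$$\Big(|r-\bar h/2|^s+(\nu/2)^s\|h\|_s^s\Big)^{p/s}=r^p-\frac p2r^{p-1}\bar h+\frac ps r^{p-s}(\nu/2)^s\|h\|_s^s+O(\|h\|_2^2).$$

By (9), its linear term cancels that of (10). Since $s<2$, the positive term $\|h\|_s^s$ dominates the quadratic ones near $h=0$. So $u$ is a local minimizer for every $\nu\in(0,1]$. For $\nu=c\varepsilon$, the set $G\mathcal B$ lies within distance $c\varepsilon/2$ of a segment of length one. Hence $H(c\varepsilon)=O(\log(1/\varepsilon))$.

*The case $s\ge2$, $p<2$.* Let $f_0:=1$, let $f_1,\dots,f_n$ be Rademacher functions, and take $\nu:=1$ and $r:=\tau/2$. The equation in (9) gives $\tau\asymp\alpha^{1/(p-q)}$. Thus $r^p\le\alpha/2$ for small $\alpha$, and $n\asymp\Phi_p(\varepsilon)$.

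For small $h$, the function $v-G(u+h)$ is a positive step function, so the functional is smooth near $h=0$. Its gradient there vanishes by (9). By (8), the Hessian of the residual term is

$$\frac p4r^{p-2}\big((s-1)\|h\|_2^2+(p-1)\bar h^2\big)\ge\frac p4r^{p-2}\|h\|_2^2.$$

By (9) and (10), the Hessian of the penalty term is $-(1-q)\frac p4r^{p-2}\|h\|_2^2$. The sum is positive definite, so $u$ is a local minimizer. □

## 3 Summary

Under the Lipschitz condition (2) and the normalization (1), the support size of a global $l^q$ minimizer is bounded both by metric entropy and by partial colouring numbers, in arbitrary Banach spaces. For linear operators with polynomially decaying columns, the entropy gives the exact growth exponent for generic solutions. For linear operators whose columns may be deleted, partial colourings decide exactly which power bounds hold. Global optimality is essential: for linear contractions into $L^s$, $1<s<\infty$, local minimizers have a larger worst-case order unless $p,s\ge2$. We have not determined whether the integral in Theorem 4 can always be replaced by a multiple of $D(c\varepsilon)$.
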